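# Transportability without Graphs Is All or Nothing: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials are often run in one population and used in another, for which only observational records exist. Do-calculus determines which effects can be transported, but it needs the selection diagram. We determine exactly what a source trial and target observational data reveal when the diagram is unknown. We treat discrete variables, pre-treatment covariates, arbitrary hidden confounding and generic parameters. The answer is all or nothing. If the equality constraints in the data do not rule out a hidden common cause of treatment and outcome, then no target effect is identified. If they do, then every effect that can be transported with the true diagram is identified without it. A polynomial-time graphical criterion separates the two cases, and a consistent procedure recovers all identified effects. One s-admissible backdoor set suffices to make the diagram unnecessary. There are also cases where transport is certified although no backdoor set exists and conditional independence tests are of no help.

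## 1 Introduction

Suppose that a hospital records a treatment $X$, an outcome $Y$ and pre-treatment covariates $\mathbf O$, and that a trial elsewhere measured the same variables. The records may be confounded, and the trial population may differ from the hospital's. A selection diagram describes both problems (Pearl and Bareinboim, 2011), but it is seldom known.

Lelova, Cooper and Triantafillou (2025) showed that the diagram can sometimes be avoided. If the two datasets give the same outcome distribution within strata of a set $\mathbf Z$, then, barring coincidences, $\mathbf Z$ is an s-admissible backdoor set (sABS), and the $\mathbf Z$-specific effect is identified. This leaves open which other effects are identified, and what can be done when no sABS exists. *We show that the cost of not knowing the diagram depends on a single edge, $X\leftrightarrow Y$. If the data can exclude this edge, the cost is zero. Otherwise, no effect is identified.*

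Our contributions are as follows:

- We characterize the target effects that are identified without the diagram. The positive half uses all equality constraints, including Verma constraints. The negative half constructs rival models with exactly the same data, so it applies to every method.
- We give a polynomial-time criterion for the diagrams on each side of this dichotomy. Every diagram with an sABS is on the positive side.
- We give a consistent procedure that takes no graph as input and returns all identified effects.

Section 2 fixes the setting, and Section 3 gives examples. Section 4 states the results, and Section 5 compares them with earlier work. All proofs are in the Supplementary Materials.

## 2 Preliminaries

All observed variables take finitely many values, at least two each. We write $P$ for the source domain and $P^*$ for the target domain.

**Selection diagrams.** A diagram $\mathcal D$ is an acyclic directed mixed graph (ADMG) on $\mathbf O\cup\{X,Y\}$, together with selection edges $S\to v$. The outcome has no children, and $Y$ is the only child of $X$. (If $X\to Y$ is absent, the trial generically shows this, and all effects are trivial.)

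A *model* of $\mathcal D$ has independent hidden variables, and any two children of a hidden variable are joined by a bidirected edge. Each observed variable is drawn from a *mechanism*, which is a conditional distribution given its observed and hidden parents. Mechanisms are bounded away from zero. The domains differ only in the mechanisms of variables with a selection edge. A shift in a hidden variable is represented by selection edges into its children.

**Graphical notions.** A vertex set is *connected* if its own bidirected edges connect it. The *districts* of a set are its maximal connected subsets. A *head* of a set is a member with no child in the set. The *closure* $\langle C\rangle$ of a connected set $C$ is the largest connected superset whose heads all lie in $C$.

**Data and effects.** The *data* of a model are the two tables
$$p=\big(P(\mathbf o,y\mid do(x)),\;P^*(\mathbf o,x,y)\big).$$
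An *effect* is a quantity $P^*(y\mid do(x),\mathbf z)$ with $\mathbf Z\subseteq\mathbf O$. The *complete table* consists of $p$ and the probabilities $P^*(\mathbf o,X=x',Y_x=y)$, where $Y_x$ is the outcome under treatment $x$. It determines all effects, including effects on the treated.

Let $\mathcal V(\mathcal D)$ be the Zariski closure of the data of all models of $\mathcal D$. It is the set of tables that satisfy every polynomial equation implied by $\mathcal D$. Let $\mathcal W(\mathcal D)$ be the Zariski closure of the complete tables.

**Transportability.** A *transport formula* is built from the entries of $p$ by sums, products and ratios, and equals a given effect in every model of $\mathcal D$. The next proposition is the form taken here by the known completeness results (Bareinboim and Pearl, 2012; Lee, Correa and Bareinboim, 2020). We prove it because we need its generic version. "Almost every" refers to Lebesgue measure on the cumulant coordinates of Appendix A, which reparameterize the interventional distributions.

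**Proposition 1 (known diagram).** *Delete $X$, and let $I_{\mathbf Z}$ be the district of $Y$ among the ancestors of $\mathbf Z\cup\{Y\}$. The $\mathbf Z$-specific effects have transport formulas if*
$$\text{no selection edge enters }I_{\mathbf Z},\quad\text{or}\quad \langle I_{\mathbf Z}\rangle=I_{\mathbf Z}\text{ in }\mathcal D. \tag{1}$$
*If (1) fails, then almost every model of $\mathcal D$ shares its data with a model of $\mathcal D$ in which a given $\mathbf Z$-specific effect is different.*

## 3 Motivating Examples

We use two assumptions.

**Assumption 1.** *The trial sample $D_e$ and the observational sample $D_o^*$ are drawn from the two tables of a model of an unknown diagram $\mathcal D$.*

**Assumption 2 (algebraic faithfulness).** *For every diagram $\mathcal D'$, if $p\in\mathcal V(\mathcal D')$, then $\mathcal V(\mathcal D)\subseteq\mathcal V(\mathcal D')$.*

Assumption 2 says that the data do not satisfy the constraints of another diagram by accident. It plays the role of the sABS-faithfulness of Lelova et al. There are finitely many diagrams, and each possible violation forces a nonzero polynomial in the parameters to vanish. Hence it holds for almost every model.

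An effect is *identified without the graph* at $p$ if it has the same value in all models, of all diagrams, that have data $p$ and satisfy Assumption 2. All examples include the edge $X\to Y$.

**Example 1.** Let $Z\to X$ and $Z\to Y$. Add either $X\leftrightarrow Y$ or $S\to Y$, but not both. With the diagram, the $Z$-specific effect can be read from the trial in the first case and from the records in the second. Without the diagram, no effect is identified.

**Example 2.** Let $Z\to X$, $Z\to Y$ and $W\leftrightarrow Y$, with selection edges into $Z$ and $W$. Then $\{Z\}$ is an sABS, while $\{Z,W\}$ is a backdoor set that is not s-admissible. In their Example 3, Lelova et al. regard such a larger set as unrecognizable without the graph. Under Assumption 2, the $\{Z,W\}$-specific effect is identified without the graph.

**Example 3.** Let $W\to M\to X$, $M\to Y$ and $X\leftrightarrow W\leftrightarrow Y$, with a selection edge into $M$. There is no backdoor set, and the effects are not identifiable from the records even with the diagram. Adding $X\leftrightarrow Y$ and $S\to Y$ changes no conditional independence, within or across the datasets. However, the data satisfy
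$$\sum_w P(w)\,P(y\mid do(x),w,m)=\frac{\sum_w P^*(w)\,P^*(x,y\mid w,m)}{\sum_w P^*(w)\,P^*(x\mid w,m)}.$$
This constraint excludes $X\leftrightarrow Y$. By Theorem 1, every diagram with the same constraints then gives
$$P^*(y\mid do(x),w,m)=P(y\mid do(x),w,m).$$
Here the trial supplies an effect that the records cannot, and the data certify the transport.

## 4 Method

### 4.1 When the diagram is not needed

Let $G$ be the graph of $\mathcal D$ with its selection nodes merged into one binary root $F$, which indicates the domain. We always include $F\to X$, since treatment is randomized only in the source.

A vertex $u$ is *tied* to $Y$ if some connected set $C\ni Y$ has no heads other than $u$ and $Y$, and $u$ is a member or a parent of $C$. This is the dense connection of Shpitser, Evans and Richardson (2018).

**Definition 1.** *$\mathcal D$ is **informative** if some vertex is tied to $Y$ in $G+(X\leftrightarrow Y)$ but not in $G$.*

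The condition can be checked in polynomial time. To test whether $u$ is tied, repeatedly delete heads other than $u,Y$ and vertices outside the district of $Y$. Then check whether $u$ is a member or a parent of what remains. The diagrams in Example 1 are not informative. Those in Examples 2 and 3 are, with $u=F$.

Let $\mathcal D^+$ be $\mathcal D$ with $X\leftrightarrow Y$ and $S\to Y$ added.

**Theorem 1 (all or nothing).**

*(a) If $\mathcal D$ is not informative, then $\mathcal V(\mathcal D^+)=\mathcal V(\mathcal D)$. For every model of $\mathcal D$ and every effect, there are models of $\mathcal D^+$ with the same data in which that effect ranges over an open interval.*

*(b) If $\mathcal D$ is informative and $\mathcal V(\mathcal D')=\mathcal V(\mathcal D)$, then $\mathcal D'$ is informative and $\mathcal W(\mathcal D')=\mathcal W(\mathcal D)$. In particular, $\mathcal D$ and $\mathcal D'$ have the same transport formulas.*

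The diagram $\mathcal D+(X\leftrightarrow Y)$ is never informative. So Theorem 1 shows that $\mathcal D$ is informative exactly when adding this edge destroys an equality constraint on the data.

Part (b) is the main content. The diagrams $\mathcal D$ and $\mathcal D'$ may order the covariates differently, have different districts and place the selection edges differently. They must still agree on every transport formula.

**Corollary 1 (complete characterization).** *For almost every model of $\mathcal D$, a $\mathbf Z$-specific effect is identified without the graph if and only if $\mathcal D$ is informative and (1) holds.*

**Corollary 2.** *If $\mathcal D$ has an sABS, then it is informative. Under Assumption 2, every effect with a transport formula in $\mathcal D$ is then identified without the graph.*

The proof of part (b) fixes the law of the variables other than $Y$. The compatible outcome tables then form a linear space. We study how this space moves when the fixed law changes. The directions that leave it in place can be recognized from the data, and they generate the complete tables.

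### 4.2 Finding the identified effects

**Algorithm 1.** *Input:* $D_e$ and $D_o^*$.

1. Compute the empirical tables $\hat p$. Let $n$ be the smallest size among the trial arms and $D_o^*$.
2. Among the diagrams $\mathcal D'$ with $\operatorname{dist}(\hat p,\mathcal V(\mathcal D'))\le n^{-1/3}$, choose one that minimizes $\dim\mathcal V(\mathcal D')$.
3. If it is not informative, return no estimate.
4. Otherwise, for each $\mathbf Z$ that satisfies (1) in this diagram, return its transport formula evaluated at $\hat p$.

**Theorem 2.** *Under Assumptions 1 and 2, with probability tending to one as $n\to\infty$, Algorithm 1 returns a $\mathbf Z$-specific effect exactly when $\mathcal D$ is informative and (1) holds in $\mathcal D$. The returned estimates have error $O_P(n^{-1/2})$.*

## 5 Related Work

To our knowledge, Corollary 1 is the first complete characterization of transportability with hidden confounding and an unknown selection diagram.

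**Transportability.** The complete algorithms of Bareinboim and Pearl (2012) and Lee et al. (2020) take the diagram as input. Teh (2026) gives necessary and sufficient conditions over a Markov equivalence class, with several sources and no target data. That work assumes no hidden confounding and known locations of the shifts.

**Combining data without a graph.** Triantafillou, Jabbari and Cooper (2023) use a trial to recognize backdoor sets within one domain. Lelova et al. (2025) treat two domains, and we adopt their setting. Their condition is sufficient. Examples 2 and 3 show that it is not necessary.

**Identification from learned structure.** Entner, Hoyer and Spirtes (2013) certify adjustment with a witness covariate, and the vertex in Definition 1 generalizes their witness. Hyttinen, Eberhardt and Järvisalo (2015), Jaber et al. (2022) and Chen and Mooij (2026) identify effects from independence information or ancestral graphs. Li, Jaber and Bareinboim (2023) learn equivalence classes of selection diagrams. Conditional independences cannot certify Example 3.

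**Verma constraints.** Shpitser, Richardson and Robins (2009) use these constraints to test edges. Bhattacharya and Nabi (2022) use them to test the front-door model. Our basic tools come from Tian and Pearl (2002), Richardson et al. (2023), Evans (2018) and Evans and Richardson (2019). Appendix A rederives their local description of hidden-variable models in convenient coordinates. Saturation in Appendix B is related to the maximal arid projection of Shpitser et al. (2018). The graph $H$ in Appendix C is essentially the single-world intervention graph of Richardson and Robins (2013).

## 6 Conclusions

With a source trial and target records, an unknown selection diagram either prevents all identification or costs nothing. The deciding question is whether the data exclude direct hidden confounding of treatment and outcome.

The result assumes finite state spaces, pre-treatment covariates and a graph shared by both domains. Algorithm 1 enumerates diagrams, so it shows what is attainable but is not scalable. Its guarantee is pointwise, as is usual under faithfulness (Robins et al., 2003). Efficient search, continuous variables and mediators remain open.

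# Supplementary Materials

We often write $v$ for $\{v\}$. Densities are taken relative to the uniform distribution, so the uniform density is $1$.

## A Cumulant coordinates

Let $\Gamma$ be an ADMG on $V$. For $W\subseteq V$, put
$$\operatorname{hd}W=W\setminus\operatorname{pa}W,\qquad \overline W=W\cup\operatorname{pa}W.$$
We say that $W$ *carries* $T$ if $\operatorname{hd}W\subseteq T\subseteq\overline W$.

Let $E_v$ denote averaging over $x_v$, and let $\mathbb R^T$ be the space of functions of $x_T$. Let $\Lambda_T\subseteq\mathbb R^T$ consist of the functions annihilated by $E_v$ for every $v\in T$. The spaces $\Lambda_T$ are orthogonal. Define
$$\mathcal K_W=\bigoplus_{T\text{ carried by }W}\Lambda_T .$$
Thus $\mathcal K_W$ consists of the functions of $x_{\overline W}$ that are centered at each head of $W$. A product of spaces means the span of the products. Checking one coordinate at a time gives
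$$\mathcal K_{W_1}\mathcal K_{W_2}=\mathcal K_{W_1\cup W_2}\quad\text{for disjoint }W_1,W_2. \tag{S1}$$

A *cumulant vector* $\kappa$ assigns an element $\kappa_C\in\mathcal K_C$ to each connected set $C$. Put
$$Q[W]=\sum_{\mathcal F}\prod_{C\in\mathcal F}\kappa_C, \tag{S2}$$
where $\mathcal F$ ranges over all families of disjoint connected subsets of $W$, including the empty family. Three rules follow.

- If $v$ is a head of $W$, then $E_vQ[W]=Q[W\setminus v]$.
- $Q[W]$ is the product of the $Q[D]$ over the districts $D$ of $W$. Hence $Q[D]=\prod_{v\in D}Q[W_{\le v}]/Q[W_{<v}]$ for a topological order, as in Tian and Pearl (2002).
- The derivative of $Q[W]$ with respect to $\kappa_C$, in direction $g$, is $gQ[W\setminus C]$ if $C\subseteq W$. Otherwise it is zero.

**Lemma 1.** *Every model of $\Gamma$ has a cumulant vector for which $Q[W]$ is the density of $W$ under intervention on the other variables. The cumulant vectors of models form an open set containing $0$.*

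*Proof.* Let $m_v$ be the mechanism density of $v$. Let $\kappa_C$ be the joint cumulant of $(m_v-1)_{v\in C}$ over the hidden variables. It vanishes for disconnected $C$, by independence. It lies in $\mathcal K_C$, by multilinearity and $E_v(m_v-1)=0$. The moment–cumulant formula shows that the expectation of $\prod_{v\in W}m_v$ is (S2). Uniform mechanisms give $\kappa=0$.

For openness, use (S1) to choose a basis of each $\mathcal K_C$ consisting of products $g=\prod_{v\in C}g_v$ with $g_v\in\mathcal K_{\{v\}}$. For each basis element, take a bidirected spanning tree of $C$, with new independent uniform signs $\xi_e$ on its edges. Add $c_vg_v\prod_{e\ni v}\xi_e$ to $m_v$ for each $v\in C$. Small coefficients give a model.

When $\prod_{v\in W}m_v$ is expanded, a term has nonzero expectation only if it uses all or none of the additions for each basis element. So the change adds $(\prod_vc_v)g$ to $\kappa_C$. These coefficients can take any small values. ∎

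**Lemma 2.** *Let $C$ be connected, $\operatorname{hd}C\subseteq W\subseteq C$ and $h\in\mathcal K_C$. Then*
$$hQ[V\setminus W]=hQ[V\setminus C]+\sum_{C^*}h_{C^*}Q[V\setminus C^*].$$
*Here the sets $C^*\supseteq C$ are connected, and $h_{C^*}\in\mathcal K_{C^*}$ is $h$ times a polynomial in $\kappa$ with no constant term.*

*Proof.* Group the terms of $Q[V\setminus W]$ according to the sets $C_1,\dots,C_k$ of the family that meet $C$. A group contributes $h\prod_j\kappa_{C_j}\,Q[V\setminus C^*]$, where $C^*=C\cup\bigcup_jC_j$.

A head of $C^*$ either lies in $\operatorname{hd}C\subseteq W$, or lies outside $C$ and in exactly one $C_j$. In either case exactly one factor of $h\prod_j\kappa_{C_j}$ depends on it, and that factor is centered there. ∎

Suppose that two connected sets carry $T$. A head of their union lies in $T$, and therefore in both sets. So their union is connected and carries $T$. Each $T$ with a connected carrier thus has a largest one, $I(T)$. It satisfies $\langle I(T)\rangle=I(T)$. We call connected sets equal to their closures *intrinsic*.

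**Lemma 3.** *Near $\kappa=0$, the map $\kappa\mapsto q=Q[V]$ has constant rank. Its image is a manifold germ $\mathcal M(\Gamma)$ at $1$, with coordinates given by the $\Lambda_T$-components of the $\kappa_{I(T)}$.*

*There is a rational map $\rho$, regular at $1$, that sends $q\in\mathcal M(\Gamma)$ to a cumulant vector for $q$ supported on intrinsic sets. The value $\rho_I(Q[V])$ depends only on the $\kappa_C$ with $C\subseteq I$. Near $1$, the Zariski closure of the model equals $\mathcal M(\Gamma)$.*

*Proof.* The image of the differential is spanned by the vectors $gQ[V\setminus C]$, where $g\in\Lambda_T$ and $C$ carries $T$. We have $\operatorname{hd}I(T)\subseteq C\subseteq I(T)$. By Lemma 2, each such vector is $gQ[V\setminus I(T)]$ plus a combination of the spanning vectors with coefficients that vanish at $0$. Solving this linear system shows that the vectors $gQ[V\setminus I(T)]$ span near $0$. As $g$ ranges over bases of the $\Lambda_T$, they are independent at $0$, and hence nearby. The constant rank theorem gives the first assertion.

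Let $I$ be intrinsic. Starting from $V$, repeatedly remove heads outside $I$ and restrict to the district containing $I$. The process ends at $I$. So the first two rules express $Q[I]$ rationally in $q$. Solving (S2) recursively for cumulants supported on intrinsic sets defines $\rho$.

The statements that $\rho(q)$ is a cumulant vector and that it reproduces $q$ are rational identities on the germ. They extend to the Zariski closure near $1$, which proves the last assertion. ∎

## B The outcome space

From now on, $\Gamma$ has a childless vertex $Y$, and $V$ denotes the other vertices, called the *base*. For a set $C\ni Y$ we drop the factor $\Lambda_Y$ from $\mathcal K_C$. We say that $C$ carries $R\subseteq V$ if it carries $R\cup Y$.

By (S2), the joint density is $q=Q[V]$ plus an element of $\Lambda_Y\otimes A$, where
$$A=\sum_{C\ni Y\text{ connected}}\mathcal K_C\,Q[V\setminus C].$$
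We call $A$ the *outcome space*, and we call the vectors $hQ[V\setminus C]$ with $h\in\mathcal K_C$ its *generators*. Let $\mathcal R$ be the family of sets carried by connected sets containing $Y$. At $\kappa=0$ we have $A=\bigoplus_{R\in\mathcal R}\Lambda_R$. A vertex $u$ is tied exactly when $\{u\}\in\mathcal R$.

Unless stated otherwise, we work near $\kappa=0$. The proof of Lemma 3 shows that $A$ has constant dimension. Small elements of $\Lambda_Y\otimes A(\kappa)$ give points of $\mathcal M(\Gamma)$ over $q$. Applying $\rho$ gives $A(\kappa)\subseteq A(\rho(q))$, and so these spaces are equal. Thus $A$ is a vector bundle over the base germ.

Call two graphs *equivalent* if their germs agree. This means that they have the same base germ and the same bundle $A$. By constant dimension, adding edges into $Y$ without changing $\mathcal R$ gives an equivalent graph.

**Lemma 4.** *If adding directed or bidirected edges into $Y$ makes no new vertex tied, then it does not change $\mathcal R$.*

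*Proof.* Let $B^+$ be the closure of $Y$ in the new graph. For each tied $v$, choose a connected carrier $C_v\ni Y$ of $\{v\}$ in the old graph.

Consider $v\notin B^+$ in the new graph. If $v$ is a parent of $B^+$, it is tied and $v\in\operatorname{pa}C_v\setminus C_v$. Otherwise $B^+\cup C_v$ would contain $v$ and have only the head $Y$. If $v$ has a bidirected edge to $B^+$, it is tied and $v\in C_v$. Otherwise $C_v\subseteq B^+$, so $v$ would also be a parent of $B^+$ and would belong to it.

Let $C\ni Y$ be connected and carry $R$ in the new graph. We may assume $C\supseteq B^+$. Put
$$C^*=(C\setminus B^+)\cup Y\cup\bigcup_vC_v,$$
where $v$ ranges over the tied vertices in $R\cup(C\setminus B^+)$. This set is connected in the old graph, because each district of $C\setminus B^+$ has a bidirected edge to $B^+$.

Its heads other than $Y$ lie in $R\cup(C\setminus B^+)$. A head $v\notin R\cup Y$ would have a child in $B^+$ in the new graph. It would then be a parent of $C_v$, which is impossible. Finally, each member of $R$ lies in $\overline{C\setminus B^+}$ or is tied. So $C^*$ carries $R$ in the old graph. ∎

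**Saturation.** Adding $v\to Y$ replaces $A$ by $\mathbb R^vA$, and replaces $\mathcal R$ by $\{R,\,R\triangle v:R\in\mathcal R\}$. Call $v$ *free* if this leaves $\mathcal R$ unchanged. Partition $V$ into the free vertices $L$, the other tied vertices $J$, and the remaining vertices $N$. This partition depends only on $\mathcal R$.

If a connected set $C$ has only the head $Y$, then $\overline C\setminus Y\subseteq L$, because $C$ can be added to any carrier. So each $s\in J$ belongs to every carrier of $\{s\}$. Adding $s\leftrightarrow Y$ then leaves $\mathcal R$ unchanged, since that carrier can replace the edge.

The *saturation* of $\Gamma$ adds $v\to Y$ for $v\in L$ and $s\leftrightarrow Y$ for $s\in J$. It is equivalent to $\Gamma$. Write $B=\langle Y\rangle$. In a saturated graph, $B$ is the district of $Y$ in $L\cup Y$, and every vertex outside $B$ with a bidirected edge to $B$ lies in $J$.

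**The map $\theta$.** For $a=\sum_Ch_CQ[V\setminus C]\in A$ and $W\ni Y$, put $a_W=\sum_{C\subseteq W}h_CQ[W\setminus C]$. The rules of Appendix A give
$$a_{W\setminus v}=E_va_W,\qquad a_D=a_W/Q[W\setminus D], \tag{S3}$$
where $v\ne Y$ is a head of $W$, and $D$ is the district of $Y$ in $W$. These steps lead from $V\cup Y$ to $B$. So $a_B$ is determined by $a$ and $q$.

Call $\Gamma$ *tight* if $\operatorname{pa}B=\operatorname{pa}Y$. Saturated graphs are tight. For a tight graph, define
$$\theta(a)=a_B/Q[B\setminus Y]\in\mathbb R^{\operatorname{pa}Y},\qquad K=\ker\theta .$$
The map $\theta$ commutes with multiplication by $\mathbb R^{\operatorname{pa}Y}$, and $\theta(q)=1$. Hence $A=\mathbb R^{\operatorname{pa}Y}q\oplus K$.

Generators with $C\not\subseteq B$ lie in $K$. At $0$, they span at least all $\Lambda_R$ with $R\in\mathcal R$ and $R\not\subseteq\operatorname{pa}Y$. Counting dimensions shows that they span $K$ near $0$, and that
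$$K(1)=\bigoplus_{R\in\mathcal R,\;R\not\subseteq\operatorname{pa}Y}\Lambda_R. \tag{S4}$$

**Lemma 5.** *Equivalent saturated graphs have the same map $\theta$.*

*Proof.* It suffices to describe $K$ using only $A$ and $\mathcal R$. A *test set* is a set $\{x:x_u=\psi(x_Z)\}$, where $u\in N$, $Z\subseteq L\cup J$, $Z\cup u\notin\mathcal R$, and $\psi$ is any function. Let $K^\circ$ be the span of the elements of $A$ that vanish on some test set. We show that $K^\circ=K$.

Suppose that $a$ vanishes on a test set. Apply (S3) as long as possible without averaging over $Z\cup u$. We reach a connected set $D\supseteq B$ with heads in $Z\cup u\cup Y$, and $a_D$ still vanishes on the test set. By saturation, $Z\subseteq\overline D$. Since $Z\cup u\notin\mathcal R$, we must have $u\notin\overline D$. So $a_D$ does not depend on $x_u$, and therefore $a_D=0$. Continuing with (S3) gives $a_B=0$. Thus $K^\circ\subseteq K$.

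For the reverse inclusion, fix $R\in\mathcal R$ with $R\not\subseteq L$. Let $C\ni Y$ be its largest connected carrier. It is intrinsic and strictly contains $B$. We construct elements of $K^\circ$, continuous in $\kappa$, whose values at $0$ span a space containing $\mathcal K_C$. By (S4) and lower semicontinuity of rank, this finishes the proof.

*Case 1: some $u\in N$ is a parent of $C$.* Use $h\,1[x_u=i]\,Q[V\setminus C]$ for $h\in\mathcal K_C$ and all values $i$. Each vanishes on a test set with $Z=\emptyset$.

In the two remaining cases, we find connected sets $C^-\ni Y$ and $C^*$, a vertex $u\in N$ and a set $Z\subseteq L\cup J$ such that
$$u\in\operatorname{hd}C^*\subseteq C^-\cup u\subseteq C^*,\quad u\notin C^-,\quad Z\subseteq\operatorname{pa}C^*,\quad Z\cup u\notin\mathcal R. \tag{S5}$$

*Case 2: $\overline C\cap N=\emptyset$.* The set $C$ contains some $s\in J$. Since $s$ is not free, Lemma 4 gives $u\in N$ with $\{s,u\}\in\mathcal R$. Let $C^*$ be the union of $C$ and a connected carrier of $\{s,u\}$ containing $Y$. Its heads lie in $C\cup u$. If $u$ were not a head, then $C^*=C$ because $C$ is intrinsic, contradicting $u\notin\overline C$. Take $C^-=C$ and $Z=\emptyset$.

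*Case 3: $C$ meets $N$, but $\operatorname{pa}C$ does not.* Choose $u\in C\cap N$ at the greatest bidirected distance from $Y$ within $C$. Let $C^-$ be the district of $Y$ in $C\setminus u$. Put $U=C\setminus C^-$, $Z=\operatorname{pa}U$ and $C^*=C$. The set $U$ is connected. By the choice of $u$ and saturation, $U\subseteq L\cup u$. So $u$ is the only head of $C$ in $U$.

To verify (S5), suppose that a connected set $C_1\ni Y$ carries $Z\cup u$. If $u\in C_1$, then $C_1\cup U$ carries $\{u\}$, contradicting $u\in N$. Otherwise $u\in\operatorname{pa}C_1$, and the heads of $C\cup C_1$ lie in $C$. Then $C_1\subseteq C$, contradicting $u\notin\operatorname{pa}C$.

Since $C$ is intrinsic, $J\cap\overline C\subseteq C$. It follows that $\overline{C^-}=\overline C\setminus u$. Also, every head of $C^-$ outside $Z$ is a head of $C$. Therefore $\mathcal K_C\subseteq\mathcal K_{C^-}\mathbb R^Z\Lambda_u$.

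*The construction in Cases 2 and 3.* For $\lambda\in\mathcal K_{C^-}$ and any $\psi$, put
$$a=\lambda\,1[x_u=\psi(x_Z)]\,Q[V\setminus(C^-\cup u)].$$
This vanishes on the test set of any function that differs from $\psi$ everywhere. To see that $a\in A$, write the indicator as a constant plus a function $g$ centered at $u$. By (S5), $\lambda g\in\mathcal K_{C^*}$, so Lemma 2 handles that part. For the constant part, use
$$\lambda Q[V\setminus(C^-\cup u)]=\lambda Q[V\setminus C^-]-\sum_{C_2}\lambda\kappa_{C_2}Q[V\setminus(C^-\cup C_2)],$$
where $C_2\ni u$ is connected and disjoint from $C^-$. Each summand lies in $A$, by (S1) and Lemma 2 applied to $C^*\cup C_2$.

At $\kappa=0$, summing over constant $\psi$ gives $\mathcal K_{C^-}$. Taking differences between choices of $\psi$ gives $\mathcal K_{C^-}\mathbb R^Z\Lambda_u$. The first space is $\mathcal K_C$ in Case 2, and the second contains $\mathcal K_C$ in Case 3. ∎

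## C Proofs of Proposition 1 and Theorem 1(a)

Now let $V=\mathbf O\cup\{X,F\}$, with $F=1$ denoting the target. We use three graphs:

- $G$ is the graph of Section 4.1.
- $H$ is $G$ without $X\to Y$.
- $G_e$ is $H$ with $X$ deleted and $F\to Y$ added.

Their outcome spaces satisfy
$$A_G=\mathbb R^XA_H,\qquad A_{G_e}=\mathbb R^FE_XA_H. \tag{S6}$$

For each treatment value $x$, the outcome $Y_x$ defines a density for $H$. These densities share their base cumulants, and we take $F$ uniform. Apply Lemma 1 with a separate parentless copy of $X$ as the treatment input of $Y$. It shows that the base cumulants, together with one family $(\kappa^x_C)_{C\ni Y}$ for each $x$, range over an open set containing $0$. In particular, $\mathcal V(\mathcal D)$ is irreducible.

The complete table is a linear function of these densities. The target records are their slices at $F=1$ and $X=x$. The trial is obtained by applying $E_X$ at $F=0$.

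The $G$-cumulants for $C\ni Y$ are $\sum_x1[X=x]\kappa_C^x$. Every $G$-cumulant arises in this way. If $X\in C$, we extend each slice to a function centered at $X$.

**Proof of Proposition 1.** Here cumulants need not be small. Let $W\subseteq\mathbf O\cup Y$ be the set of ancestors in the statement, and write $I=I_{\mathbf Z}$. The target density of $W$ under $do(x)$ is $Q[I]\,Q[W\setminus I]$ at $F=1$. The second factor is a product of district factors of $P^*(\mathbf w\setminus y)$. If no selection edge enters $I$, then $Q[I]$ is a district factor of the trial distribution of $W$. If $I$ is intrinsic, it is computed from the records as in Lemma 3. This gives the formulas.

Suppose that (1) fails. Then $F\in\operatorname{pa}I$. Also $X\in\langle I\rangle$, since otherwise $\langle I\rangle\subseteq W$ and so $\langle I\rangle=I$.

Add to $\kappa_I^x$ a small function $h$ supported on $F=1$. By Lemma 2 in $G$, the change in the records is a sum of terms for connected sets containing $\langle I\rangle$, all supported on $F=1$. Cancel it using the cumulants of these sets. They are centered at $X$, so they affect neither the trial nor the interventional distribution. The data are now unchanged. The density of $(\mathbf Z,Y)$ under $do(x)$ changes by the average of $hQ[W\setminus I]$ over $W\setminus(\mathbf Z\cup Y)$.

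It remains to choose $h$ so that this is a nonzero polynomial in $\kappa$. Give each vertex of $W\setminus(\mathbf Z\cup Y)$ one designated child in $W$. Choose nowhere-zero functions $\chi_v\in\Lambda_v$. Let $g_v$ be $\chi_v$ times the $\chi_u$ of all vertices $u$ whose designated child is $v$. Take $h$ proportional to $1[F=1]\prod_{v\in I}g_v$. Set $\kappa_{\{v\}}=\varepsilon g_v$ for $v\in W\setminus I$, and set the other base cumulants to zero. The top coefficient in $\varepsilon$ is proportional to
$$\prod_{v\in\mathbf Z\cup Y}\chi_v\prod_{v\in W\setminus(\mathbf Z\cup Y)}\chi_v^2 .$$
Its average over the variables in the second product is nowhere zero. ∎

**Proof of Theorem 1(a).** Put $G^+=G+(X\leftrightarrow Y)$. By Lemma 4, $G$ and $G^+$ are equivalent. The vertex $F$ is tied in $G^+$ through $\{X,Y\}$. So in $G$ it is a parent of a connected set $C_0$ whose only head is $Y$. In particular, $F$ is free, and adding $F\to Y$ to $G^+$ still does not change $A_G$.

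Take a model of $\mathcal D^+$ near $0$. A model of $\mathcal D$ with the same base cumulants can reproduce its trial. The remaining difference in the records is a combination of vectors $1[F=1]hQ[V\setminus C]$, where $hQ[V\setminus C]$ is a generator of $A_G$. By Lemma 2 applied to $C\cup C_0$, each is a sum of generators supported on $F=1$. We can therefore remove the difference without changing the trial. Thus $\mathcal V(\mathcal D^+)\subseteq\mathcal V(\mathcal D)$. The other inclusion is immediate.

Now take any model of $\mathcal D$, and regard it as a model of $\mathcal D^+$. Work in the graph $H$ of $\mathcal D^+$. Its outcome space contains $gQ[V\setminus X]$ for $g\in\Lambda_X$, through the set $\{X,Y\}$. It also contains
$$Q[V\setminus X]=q-\sum_{C\ni X,\;C\subseteq V}\kappa_CQ[V\setminus C],$$
and it is closed under multiplication by $\mathbb R^F$. So for $\eta\in\Lambda_Y$ and small $t$, we can add
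$$t\,\eta(y)\,1[F=1]\,1[X\ne x]\,Q[V\setminus X]$$
to the density of $Y_x$. By Lemma 1, the result is a model. Its data are unchanged. Every $P^*(y\mid do(x),\mathbf z)$ changes by a nonzero constant times $t\eta(y)$. ∎

## D Proof of Theorem 1(b)

Assume that $\mathcal D$ is informative and that $\mathcal V(\mathcal D)=\mathcal V(\mathcal D')$. Primes mark objects belonging to $\mathcal D'$. Our goal is to prove $A_H=A_{H'}$.

**Lemma 6.** *$G$ is equivalent to $G'$, and $G_e$ is equivalent to $G_e'$.*

*Proof.* Project the two varieties onto the records, and then onto one trial arm. By Lemma 3, the corresponding one-domain germs agree.

Take a point of $\mathcal M(G)$, with conditional distributions $p_0,p_1$ given $F$. Let $p_e$ be its source trial, with $X$ uniform. Both $(p_e,p_0)$ and $(p_e,p_1)$ are data of $\mathcal D$.

Let $\rho'$ be the map of Lemma 3 for $G'$ with $F$ deleted. Suppose that $I$ is intrinsic there and $F\notin\operatorname{pa}'I$. Then $X\notin I$. So in every model of $\mathcal D'$, the trial and the target share all cumulants of subsets of $I$. Equality of their values of $\rho_I'$ is thus a rational identity on $\mathcal V(\mathcal D')=\mathcal V(\mathcal D)$. It gives
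$$\rho_I'(p_0)=\rho_I'(p_e)=\rho_I'(p_1).$$
Hence $\rho'(p_0)$ and $\rho'(p_1)$ combine into a cumulant vector of $G'$. By symmetry, $\mathcal M(G)=\mathcal M(G')$.

The base of $G_e$ is a margin of the base of $G$. Its outcome space is the direct sum of the one-domain trial spaces for the two values of $F$. This proves the second assertion. ∎

**Lemma 7.** *Whether $G$ is informative depends only on its germ. If it is informative, then $X\notin\hat B$, where $\hat B$ is the closure of $Y$ in the saturation of $G$.*

*Proof.* By Lemma 4, $G$ is not informative exactly when $A_{G^+}=A_G$. We show that this holds exactly when $A_G(q)=A_G(E_Xq)$ for all $q$ near $1$. Note that $E_Xq$ is obtained by setting all cumulants containing $X$ to zero.

Differentiate a generator $hQ[V\setminus C_1]$ with respect to a base cumulant $\kappa_{C_2}$, where $X\in C_2$. The result is zero or $hgQ[V\setminus(C_1\cup C_2)]$, which lies in $A_{G^+}$. So if $A_{G^+}=A_G$, this bundle is constant along these directions.

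Conversely, suppose that $A_G$ is constant along these directions. Differentiating at $0$ gives $\mathcal K_{C_1\cup C_2}\subseteq A_G(1)$ for all such disjoint $C_1,C_2$. Every set that becomes connected in $G^+$ is such a union. Thus $\mathcal R$ is unchanged.

Finally, suppose that $X\in\hat B$. In the saturation, adding $\hat B$ to a carrier can replace the edge $X\leftrightarrow Y$. So that edge does not change $\mathcal R$, and $G$ is not informative. ∎

In particular, $\mathcal D'$ is informative. In either diagram, a connected set whose only $G$-head is $Y$ avoids $X$.

**Lemma 8.** *The free sets satisfy $L_H=L_G\cap L_{G_e}$. Hence $L_H=L_{H'}$.*

*Proof.* The tied vertices of $H$ are determined by the germs of $G$ and $G_e$, as follows.

- The vertex $X$ is not tied in $H$, since its carrier would contain $X$ and have only the $G$-head $Y$.
- A vertex of $\mathbf O$ is tied in $H$ exactly when it is tied in $G_e$. Its carriers in $H$ must avoid the childless vertex $X$.
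- The vertex $F$ is tied in $H$ exactly when it is tied in $G$. Its carriers have only the head $Y$, and so avoid $X$.

If $v\in L_G\cap L_{G_e}$, then adding $v\to Y$ preserves both germs, and by Lemma 7 it preserves informativeness. So it makes no new vertex tied in $H$. Lemma 4 gives $v\in L_H$. The reverse inclusion follows from (S6), since $X\notin L_H$. ∎

Write $L=L_H$. Replace $H$ and $H'$ by their saturations, and form $G,G_e,G',G_e'$ from these. By (S6), no outcome space changes. The added edges do not involve $X$, and no bidirected edge is added at $F$.

The graphs $H$, $G$, $G_e$ and $G+(F\to Y)$ now have the same closure $B=\langle Y\rangle$, and all are tight. Their kernels satisfy
$$K_G=\mathbb R^XK_H,\qquad K_{G_e}=\mathbb R^FE_XK_H.$$

**Lemma 9.** *$K_G=K_{G'}$ and $K_{G_e}=K_{G_e'}$.*

*Proof.* Let $\hat\theta$ be the map for the saturation of $G$. By Lemma 5, it is also the map for the saturation of $G'$. The steps (S3) in $G$ lead from $\hat B$ to $B$. So $\theta_G=\Xi\circ\hat\theta$, where the linear map $\Xi$ involves only cumulants of subsets of $\hat B$. By Lemma 7, these subsets avoid $X$. Likewise, $\theta_{G_e}$ factors through the common map for the saturations of $G_e$ and $G_e'$.

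At a point where all cumulants containing $X$ vanish, $\theta_G$ and $\theta_{G_e}$ agree wherever both are defined. Indeed, both are restrictions of the map for $G+(F\to Y)$.

The space $K_{G'}$ is generated over $\mathbb R^X$ by the $H'$-generators $a=hQ'[V\setminus C]$ with $C\not\subseteq L\cup Y$. We show that $\theta_G(a)=0$.

If $C\not\subseteq L_G\cup Y$, then $\hat\theta(a)=0$, and we are done. Otherwise $C\subseteq\hat B'$, so $X\notin C$ and
$$\hat\theta(a)=h\,Q'[\hat B'\setminus C]\,/\,Q'[\hat B'\setminus Y].$$
Neither this expression nor $\Xi$ changes when $q$ is replaced by $E_Xq$. So we may assume that all cumulants containing $X$ vanish. Then $a$ is also a generator for $G_e'$. By Lemma 8, $C\not\subseteq L_{G_e}\cup Y$. The common map for the saturations of $G_e$ and $G_e'$ therefore annihilates $a$. Hence $\theta_G(a)=\theta_{G_e}(a)=0$.

By symmetry, $K_G=K_{G'}$. Finally, $K_{G_e'}$ is generated over $\mathbb R^F$ by the $H'$-generators with $X\notin C$ and $C\not\subseteq L\cup Y$, evaluated at $E_Xq$. These lie in $K_{G'}=K_G$, so $\theta_{G_e}$ annihilates them. Symmetry finishes the proof. ∎

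**Completion of the proof.** Consider the following linear conditions on a tangent vector $\delta$ to the base germ:
$$\delta\in K_G,\qquad E_X\delta\in K_{G_e},\qquad \partial_\delta K_G\subseteq K_G,\qquad \partial_\delta K_{G_e}\subseteq K_{G_e}. \tag{S7}$$
The last two conditions say that derivatives of sections remain in the bundle. By Lemma 9, (S7) is the same for both diagrams.

*Step 1: some solutions of (S7).* Call a connected base set $I$ *anchored* if there is a connected set $C\not\subseteq B$ of $H$ with
$$\operatorname{hd}C\subseteq I\cup Y\subseteq C.$$
Vary $\kappa_I$ in direction $g$, so that $\delta=gQ[V\setminus I]$. The derivative of an $H$-generator $hQ[V\setminus C_1]$ is zero or $hgQ[V\setminus(C_1\cup I)]$. It lies in $K_H$, by (S1) and Lemma 2 applied to $C_1\cup C$. The generator $q$ gives $\delta\in K_H$. Thus $\delta$ satisfies (S7), and also
$$\partial_\delta A_H\subseteq A_H. \tag{S8}$$

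*Step 2: these span all solutions.* Use the coordinates of Lemma 3 on the base. At $q=1$, suppose that a nonzero vector $\delta=\sum_Tg_T$ satisfies (S7), where $g_T\in\Lambda_T$ and no $I(T)$ in the sum is anchored.

If some nonzero term has $X\notin T$, choose such a $T$ and put $\Gamma=G_e$. Otherwise choose any nonzero term and put $\Gamma=G$. Note that $X\in I(T)$ exactly when $X\in T$. By (S4) and the first two conditions in (S7), some connected set $C_1\ni Y$ with $C_1\not\subseteq B$ carries $T$ in $\Gamma$.

Suppose that $C_1$ meets $I(T)$. Consider an $H$-head of $C_1\cup I(T)$ outside $I(T)\cup Y$. By the choice of $\Gamma$, it is not $X$. So it is a $\Gamma$-head of $C_1$, and lies in $T\subseteq\overline{I(T)}$. It is then a parent of $I(T)$, which is impossible. Hence $I(T)$ is anchored, a contradiction.

So $C_1$ and $I(T)$ are disjoint. The generator $g_TQ[V\setminus C_1]$, formed in $\Gamma$, is a section of $K_\Gamma$. Its derivative along $\delta$ is $g_T$ times a sum of terms $g_{T'}$ that includes $g_T$. By orthogonality, its mean is $\|g_T\|^2>0$. But by (S4), all elements of $K_\Gamma(1)$ have mean zero. This contradicts (S7).

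The linear system (S7) is therefore injective on the unanchored coordinate directions at $1$. Its coefficients are continuous, so this remains true nearby. Together with Step 1, this shows that every solution is a combination of anchored directions. *Hence (S7) implies (S8).*

*Step 3: comparing the diagrams.* Every connected base set of $H'$ that meets $J'$ is anchored in $H'$. By Step 1 for $H'$, varying its cumulant gives a solution of (S7). By Step 2 for $H$, differentiation in that direction preserves $A_H$.

Start from the section $q$ of $A_H$, and differentiate repeatedly in the $H'$-cumulants. We obtain
$$\mathbb R^L\,\mathcal K'_{C_1}\cdots\mathcal K'_{C_k}\;Q'\big[V\setminus(C_1\cup\dots\cup C_k)\big]\subseteq A_H \tag{S9}$$
whenever $C_1,\dots,C_k$ are disjoint connected base sets of $H'$ that each meet $J'$. The left side also lies in $A_{H'}$, because $Y\cup C_1\cup\dots\cup C_k$ is connected.

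At $0$, these spaces span $A_{H'}$. To see this, take any connected $C\ni Y$, and let the $C_i$ be the districts of $C\setminus B'$. Each meets $J'$. Since $\operatorname{pa}'B'=L$, the product in (S9) contains $\mathcal K'_C$. By constant dimension, the spaces in (S9) span $A_{H'}$ near $0$ as well. Thus $A_{H'}\subseteq A_H$, and symmetry gives equality.

The two diagrams now have the same base germ and the same outcome space for every $Y_x$. They therefore produce the same germ of complete tables. Taking Zariski closures gives $\mathcal W(\mathcal D)=\mathcal W(\mathcal D')$.

After clearing denominators, a transport formula is a polynomial identity in the complete table. Its denominators are positive on positive data. So it holds for $\mathcal D$ exactly when it holds for $\mathcal D'$. ∎

## E Proofs of the Corollaries and Theorem 2

**Proof of Corollary 1.** Assumption 2 holds almost everywhere. Two diagrams that satisfy it at the same $p$ have the same variety. If $\mathcal D$ is informative and (1) holds, then Proposition 1 and Theorem 1(b) give one formula that is valid in all of them.

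Otherwise, Theorem 1(a) or Proposition 1 supplies a model with a different effect. That model has the same data, and its diagram has the same variety. So it also satisfies Assumption 2. ∎

**Proof of Corollary 2.** If $\mathbf Z$ is an sABS, then $P(y\mid do(x),\mathbf z)=P^*(y\mid x,\mathbf z)$ in every model of $\mathcal D$ (Lelova et al., 2025, Proposition 1). This identity fails for $\mathcal D^+$, where the two outcome mechanisms are unrelated. By Theorem 1(a), $\mathcal D$ is informative. The rest follows from Theorem 1(b). ∎

**Proof of Theorem 2.** We have $\|\hat p-p\|=O_P(n^{-1/2})$. There are finitely many varieties, and each is closed. So, with probability tending to one, the diagrams admitted in Step 2 of Algorithm 1 are exactly those whose variety contains $p$.

By Assumption 2, all these varieties contain $\mathcal V(\mathcal D)$. By irreducibility, one of least dimension equals $\mathcal V(\mathcal D)$. Theorem 1(b) shows that the chosen diagram is informative exactly when $\mathcal D$ is. In that case the two diagrams have the same transport formulas, so by Proposition 1 the same sets $\mathbf Z$ satisfy (1). Each formula is smooth at the positive table $p$, which gives the stated rate. ∎
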